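# Short Proofs of the Guarantees for a Greedy PDE Router

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid PDE solver applies one of $K$ update rules at each iteration. Rayan, Patel and Tewari justify their learned router with two theorems: greedy selection is within a constant factor of optimal, and a cost-weighted cross-entropy is Bayes consistent for the greedy choice. We prove the consistency theorem from one inequality, obtained by moving a fixed fraction of the largest softmax probability to the choice of a competing router. The proof uses no conditional risks, no minimizer of either loss, and no calibration or Pinsker inequality. It needs only integrable costs and yields an excess risk bound with the best possible constant. We also derive the greedy guarantee for contractive solvers in two lines, without supermodularity or postfix monotonicity. For the abstract form of the greedy theorem, we only condense the classical proof.

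---

Classical iterations and neural operators damp different parts of the error in a discretized partial differential equation (PDE). The HINTS method of Zhang et al. [2024] exploits this by alternating between them on a fixed schedule. Rayan et al. [2025] instead train a router to imitate an oracle that always picks the solver leaving the smallest error.

Their Theorem 3.1 and Proposition 3.2 bound the suboptimality of this oracle. Their Theorem 4.1 shows that minimizing the training loss recovers the oracle's one-step risk. The latter result justifies the method they deploy and has by far the longest proof, so it is our main target. That proof rewrites routing as weighted classification, builds a label distribution at each input, and imports a calibration theorem of Mao et al. [2023]. It then controls a normalizing factor through two-sided bounds on the costs and integrates using Jensen's inequality.

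All of these steps can be avoided. If some router beats the one induced by a score function, then shifting a little probability toward that router lowers the surrogate risk. A nearly optimal score function therefore cannot be beaten by much. Our contributions are as follows:

- We give a self-contained proof of Bayes consistency that rests on a single display. The lower bound on the costs is dropped, and the upper bound is weakened to integrability (Theorem 4.1).
- We show that the same display gives a square-root excess risk bound whose constant is optimal for every $K\ge2$ (Proposition 4.2).
- We prove the greedy guarantee for contractive solvers directly, with one hypothesis fewer (Theorem 3.1). We also include the statement for general sequence functions (Proposition 3.2), so both original theorems are proved in full.

## 1 Background

### 1.1 Greedy Optimization

Let $\Omega^*$ be the set of finite sequences over $\Omega$, and let $\oplus$ denote concatenation. Fix $F:\Omega^*\to\mathbb R$ and a horizon $T\ge1$. A greedy run starts from $S^0=\emptyset$ and sets $S^{t+1}=S^t\oplus\omega$, where $\omega\in\Omega$ minimizes $F(S^t\oplus\omega)$.

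Following Rayan et al. [2025], call $F$ *postfix monotone* if $F(S\oplus S')\le F(S')$ for all $S,S'$. Call it *weakly supermodular* with respect to $O\in\Omega^T$, with ratio $\alpha\ge1$, if

$$
F(S)-F(S\oplus O)\le\alpha\sum_{i=1}^T\bigl(F(S)-F(S\oplus O_i)\bigr)\qquad\text{whenever }|S|\le T. \tag{1}
$$

Their definition also requires that appending elements never increases $F$, which we will not need. We write $\phi_T(\alpha)=\bigl(1-\frac1{\alpha T}\bigr)^T$.

### 1.2 Bayes Consistency

The *excess risk* of a predictor is its expected loss minus the infimum of the expected loss over all measurable predictors. A surrogate is *Bayes consistent* for a target loss if, along any sequence of predictors whose excess surrogate risk tends to zero, the excess target risk also tends to zero.

## 2 General Framework for Hybrid Solvers

Let $\mathcal Lu=f$ be a discretized linear PDE in $\mathbb R^N$. Solver $j\in[K]=\{1,\dots,K\}$ is a possibly nonlinear map $C_j:\mathbb R^N\to\mathbb R^N$, applied through

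$$
u^{(t+1)}=u^{(t)}+C_j\bigl(f-\mathcal Lu^{(t)}\bigr).
$$

This step sends the error $e^{(t)}=u-u^{(t)}$ to $E_j(e^{(t)})$, where $E_j=I-C_j\circ\mathcal L$. A schedule $S\in[K]^*$ is judged by its final squared error,

$$
h(S)=\bigl\|E_{S_{|S|}}\circ\dots\circ E_{S_1}(e^{(0)})\bigr\|_2^2 .
$$

## 3 Greedy Algorithm

Rayan et al. [2025] assume that each $E_j$ fixes $0$ and is $\rho_j$-Lipschitz with $\rho_j<1$. They show that $h$ is then weakly supermodular, and they add postfix monotonicity as a further assumption in order to apply their Theorem 3.1. The resulting guarantee follows from contraction alone.

**Theorem 3.1.** *Suppose that $\|E_j(e)\|_2\le\rho_j\|e\|_2$ for all $e$ and $j$, with $0\le\rho_j<1$. Let $S^T$ be a greedy schedule, let $O\in[K]^T$ be an optimal one, and put*

$$
\rho=\min_j\rho_j,\qquad \alpha=\max\Bigl\{\frac1{T-\sum_{i=1}^T\rho_{O_i}^2},\,1\Bigr\}.
$$

*Then*

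$$
h(S^T)\le\rho^{2T}h(\emptyset)\le\phi_T(\alpha)\,h(\emptyset). \tag{2}
$$

*In particular, $h(\emptyset)-h(S^T)\ge(1-\phi_T(\alpha))\,(h(\emptyset)-h(O))$.*

Appendix A.1 gives the proof, which compares each greedy step with a step of the most contractive solver.

The omitted hypothesis is a real restriction. Take $E_1(x,y)=(x/2,0)$, $E_2(x,y)=(y/2,x/2)$ and $e^{(0)}=(0,1)$. Theorem 3.1 applies, but postfix monotonicity fails because $h((2,1))=1/16>0=h((1))$.

The first inequality in (2) needs only one solver to contract. This is relevant to the ensembles audited by Rayan et al. [2025, Appendix E]. There, postfix monotonicity fails and several solvers are not contractions, but weighted Jacobi contracts on the mean-zero error space.

For general sequence functions, their Theorem 3.1 is the following statement with $O$ taken to be optimal.

**Proposition 3.2.** *Let $F:\Omega^*\to\mathbb R$ be postfix monotone and weakly supermodular with respect to $O\in\Omega^T$, with ratio $\alpha\ge1$. Then every greedy run satisfies*

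$$
F(\emptyset)-F(S^T)\ge(1-\phi_T(\alpha))\,(F(\emptyset)-F(O)).
$$

The proof in Appendix A.2 is the classical recurrence of Nemhauser et al. [1978], and we claim no new idea for it.

## 4 Approximate Greedy Router

Let $X$ be the random input seen by the router, and let $c_1,\dots,c_K\ge0$ be random costs on the same probability space. A router is a measurable map $r$ from inputs to $[K]$. Its risk is

$$
\mathcal R_{\rm route}(r)=\mathbb E\,[c_{r(X)}].
$$

In Rayan et al. [2025], $X$ consists of the PDE coefficient, the forcing and the current iterate, and $c_j=\|E_j(e^{(t)})\|_2^2$. The greedy choice then minimizes $\mathcal R_{\rm route}$. We do not require the costs to be determined by $X$, so routers that see only summary features are covered too.

### 4.1 Surrogate Loss

A score function $\mathbf g$ is a measurable map from inputs to $\mathbb R^K$. It induces a router $r_{\mathbf g}\in\arg\max_jg_j$, with ties broken measurably. The surrogate loss of Rayan et al. [2025] is

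$$
\Psi(\mathbf g)=-\sum_{j=1}^KB_j\log p_j,\qquad B_j=\sum_{k\ne j}c_k,\qquad p_j=\frac{\exp g_j(X)}{\sum_k\exp g_k(X)}, \tag{3}
$$

and its risk is $\mathcal R_\Psi(\mathbf g)=\mathbb E\,[\Psi(\mathbf g)]$. We denote the two excess risks by

$$
D(\mathbf g)=\mathcal R_{\rm route}(r_{\mathbf g})-\inf_q\mathcal R_{\rm route}(q),\qquad
\varepsilon(\mathbf g)=\mathcal R_\Psi(\mathbf g)-\inf_{\mathbf g'}\mathcal R_\Psi(\mathbf g').
$$

For integrable costs both infima are finite, as constant routers and constant scores show.

**Theorem 4.1.** *Let the costs be integrable, and put $M=\mathbb E\,[\max_jB_j]$. For every score function $\mathbf g$ and every $s\in(0,1)$,*

$$
D(\mathbf g)\le sM+\frac{\varepsilon(\mathbf g)}s. \tag{4}
$$

*Consequently, $\Psi$ is Bayes consistent for the routing loss.*

The proof is in Appendix B.1. It compares $\mathbf g$ with the scores obtained by handing the fraction $s$ of the top probability to an arbitrary competing router. The same $s$ is used at every input, so the gain has a lower bound that is linear in the costs and can be averaged as it stands.

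Theorem 4.1 of Rayan et al. [2025] assumes $c_j<\bar E$ for all $j$ and $\max_jc_j>E_{\min}>0$. Bounded costs are integrable, so their theorem is a special case of ours, with $M\le(K-1)\bar E$.

The extra generality matters in simple models. Take a fixed invertible $\mathcal L$, linear solvers, centered Gaussian forcing and the iterate $u^{(0)}=0$. The costs are quadratic forms in a Gaussian vector, so they are integrable. Unless they all vanish, they violate both the upper and the lower bound.

Choosing $s$ in (4) gives a rate. This is not needed for consistency, but it shows that the short argument loses nothing in the constant. The proof is in Appendix B.2.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1,*

$$
D(\mathbf g)\le2\sqrt{M\,\varepsilon(\mathbf g)}.
$$

*For each $K\ge2$, the factor $2$ cannot be replaced by a smaller number.*

## 5 Related Works

**Calibration of Cross-Entropy:** Consistency is usually proved by analyzing the conditional risk at each input [Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007]. The shortest earlier route we know for cross-entropy goes through Pinsker's inequality; see, for example, Tan and Zhang [2022]. Adapted to (3), it has five steps:

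1. Condition on $X$ and normalize the weights to a distribution $\eta$, with total weight $W$.
2. Find the conditional infimum of the surrogate and exchange infimum and expectation, giving $\varepsilon=\mathbb E[W\,\mathrm{KL}(\eta\|p)]$. Vanishing weights need a limiting argument.
3. Bound the conditional routing regret by $W\|\eta-p\|_1$.
4. Apply Pinsker's inequality.
5. Integrate using Cauchy–Schwarz.

Our proof uses none of these steps. Its only analytic inputs are the concavity of $\log$ and the bound $-\log(1-s)\ge s$.

**Perturbation Arguments:** Two ingredients of our proof have precedents. Mao et al. [2023] modify scores while preserving the softmax denominator, and optimize the modification at each input within a conditional-risk analysis. Błasiok et al. [2023] bound a predictor's probability calibration error by perturbing it with one global step size and measuring the drop in loss. We combine a transfer of mass with a global step size and aim the transfer at an arbitrary competitor. This combination is what removes the conditional analysis.

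**Learning to Defer:** The loss (3) is the logistic case of the two-stage surrogate of Mao et al. [2024], whose proof Rayan et al. [2025] follow. For costs at most $\bar E$, Mao et al. obtain $D\le\sqrt{2K(K-1)\bar E\varepsilon}$. Proposition 4.2 gives $D\le\sqrt{4(K-1)\bar E\varepsilon}$.

A bound of our form, $D\le2\sqrt{C_0\varepsilon}$, already appears in Montreuil et al. [2026, Theorem 1] for costs in $[0,C_0]$ and the weights $C_0-c_j$. Our argument needs only that the weights are nonnegative and integrable and that $B_j+c_j$ does not depend on $j$, so it proves that bound as well.

**Greedy Methods:** The proof of Proposition 3.2 goes back to Nemhauser et al. [1978]. Streeter and Golovin [2008] treat sequences, and Liberty and Sviridenko [2017] treat weak supermodularity. Bounding a greedy step by a competing step is standard for iterative linear solvers [Gower et al., 2019]. The estimate $h(S\oplus j)\le\rho_j^2h(S)$ also occurs in the proof of Proposition 3.2 of Rayan et al. [2025]. Our observation is that it yields their guarantee by itself.

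## 6 Discussion

Each solver guarantee comes from a comparison with one explicit alternative: a perturbed score function for consistency, and the most contractive solver for the greedy bound. The second comparison also shows a limit of the greedy guarantee. Repeating the most contractive solver already satisfies (2), so explaining the observed benefit of mixing solvers will require assumptions on how they complement one another.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? arXiv:2305.18764, 2023.

R. Gower, D. Molitor, J. Moorman, and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

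E. Liberty and M. Sviridenko. Greedy minimization of weakly supermodular set functions. *APPROX/RANDOM*, 2017.

A. Mao, M. Mohri, and Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023. arXiv:2304.07288.

A. Mao, M. Mohri, and Y. Zhong. Regression with multi-expert deferral. arXiv:2403.19494, 2024.

Y. Montreuil, L. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Consistent learning-to-defer with expert-conditional advice. arXiv:2603.14324, 2026.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

S. Rayan, Y. Patel, and A. Tewari. A greedy PDE router for blending neural operators and classical methods. arXiv:2509.24814, 2025.

I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26, 2007.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

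Z. Tan and X. Zhang. On loss functions and regret bounds for multi-category classification. *IEEE Transactions on Information Theory*, 68(8), 2022.

E. Zhang et al. Blending neural operators and relaxation methods in PDE numerical solvers. *Nature Machine Intelligence*, 6, 2024.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5, 2004.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

A greedy step does at least as well as the solver attaining $\rho$, so $h(S^{t+1})\le\rho^2h(S^t)$. Moreover,

$$
\rho^2\overset{(a)}{\le}\frac1T\sum_{i=1}^T\rho_{O_i}^2\overset{(b)}{\le}1-\frac1{\alpha T}.
$$

Here (a) holds because $\rho$ is the minimum, and (b) because $1/\alpha\le T-\sum_i\rho_{O_i}^2$. Iterating $T$ times gives (2). The last assertion follows since $h(O)\ge0$ and $\phi_T(\alpha)\le1$. ∎

### A.2 Proof of Proposition 3.2

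Put $d_t=F(S^t)-F(O)$. For $t<T$,

$$
d_t\overset{(a)}{\le}F(S^t)-F(S^t\oplus O)\overset{(b)}{\le}\alpha\sum_{i=1}^T\bigl(F(S^t)-F(S^t\oplus O_i)\bigr)\overset{(c)}{\le}\alpha T\,(d_t-d_{t+1}).
$$

Here (a) is postfix monotonicity, (b) is (1), and (c) is the greedy choice. Thus $d_{t+1}\le(1-\frac1{\alpha T})d_t$. The factor is nonnegative, so $d_T\le\phi_T(\alpha)d_0$, which is the claim. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We may assume that $\varepsilon=\varepsilon(\mathbf g)$ is finite. Let $r=r_{\mathbf g}$, let $q$ be any router, and suppress the argument $X$. Move the mass $sp_r$ from solver $r$ to solver $q$:

$$
p'_j=p_j+sp_r\,(\mathbf 1_{j=q}-\mathbf 1_{j=r}).
$$

This is a positive probability vector depending measurably on $X$, so it is the softmax of the score function $\mathbf g'=\log p'$. Put $\lambda=-\log(1-s)\ge s$. Where $q\ne r$,

$$
\begin{aligned}
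\Psi(\mathbf g)-\Psi(\mathbf g')
&=B_q\log\Bigl(1+s\frac{p_r}{p_q}\Bigr)-\lambda B_r\\
&\overset{(a)}{\ge}B_q\log(1+s)-\lambda B_r\\
&\overset{(b)}{\ge}\lambda\bigl((1-s)B_q-B_r\bigr)
\overset{(c)}{=}\lambda\,(c_r-c_q-sB_q).
\end{aligned}
$$

Here (a) holds because $p_r$ is the largest probability, (b) is the concavity of $\log$ applied to $1+s=(1-s)\cdot\frac1{1-s}+s\cdot1$, and (c) uses $B_q-B_r=c_r-c_q$. Where $q=r$, the left side is $0$ and the final expression is at most $0$, so the resulting inequality holds everywhere.

The left side has expectation at most $\varepsilon$, by the definition of excess risk. Hence

$$
\mathcal R_{\rm route}(r)-\mathcal R_{\rm route}(q)-sM\le\varepsilon/\lambda\le\varepsilon/s .
$$

Since $q$ was arbitrary, (4) follows. If $\varepsilon(\mathbf g_n)\to0$, then (4) gives $\limsup_nD(\mathbf g_n)\le sM$ for every $s\in(0,1)$, so $D(\mathbf g_n)\to0$. ∎

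### B.2 Proof of Proposition 4.2

**Upper bound:** Since $c_r-c_q=B_q-B_r\le\max_jB_j$, we have $D\le M$. If $D>0$, take $s=D/(2M)$ in (4) to get $D^2\le4M\varepsilon$.

**Sharpness:** Take a single input with costs $(1-\delta,1,\dots,1)$, where $0<\delta<1$. Then $B_1=M=K-1$, and $B_j=M-\delta$ for $j\ge2$. Put $w=M-\delta/2$ and choose scores with

$$
p\propto(w,w,B_3,\dots,B_K).
$$

Solvers $1$ and $2$ tie for the top score. After exchanging their labels if necessary, the router picks solver $2$, so $D=\delta$.

By Gibbs' inequality, $\Psi$ is minimized at $p\propto(B_1,\dots,B_K)$. This vector has the same normalizing sum as the one above. With $x=\delta/(2w)$, it follows that, as $\delta\to0$,

$$
\varepsilon=w\bigl[(1+x)\log(1+x)+(1-x)\log(1-x)\bigr]=w\bigl(x^2+O(x^4)\bigr)=\frac{\delta^2}{4M}\,(1+o(1)).
$$

Hence $D/\sqrt{M\varepsilon}\to2$. ∎

## C Limitations

We simplify the consistency theorem and the greedy guarantee for contractive solvers. For arbitrary sequence functions, we did not find an argument simpler than the classical one in Appendix A.2. Our comparison with Montreuil et al. [2026] concerns their stated bound, not its proof.

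Like the original, Theorem 4.1 concerns one routing step under a fixed input distribution, with excess risks measured against all measurable predictors. It does not address finite samples or the distribution shift caused by following the learned router.
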